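# Minimax-Optimal LLM Routing under Satisfaction Guarantees with Sparse, Bursty, and Biased User Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM router must keep inference cost low while meeting a contractual satisfaction rate, which it observes only through occasional user ratings. SLARouter, the recent algorithm of Woisetschläger et al., has a cost gap of order $T^{-1/4}$ after $T$ requests. Its cost and satisfaction bounds both contain error floors, and ratings must be unbiased and arrive at a constant rate. We give an algorithm, RatioRouter, that improves the cost rate to $\tilde O(T^{-1/2})$ under the same assumptions and removes the satisfaction floor. We then let satisfied and dissatisfied users respond at different, unknown rates that change adversarially over time. Relative to any finite policy class containing a feasible policy, both errors still vanish as feedback accumulates. We determine the minimax rate up to logarithmic factors, jointly in the horizon, feedback rate, number of models, class size, amount of bias, and spread of satisfaction across policies. With unrestricted bias, the rate is $T^{-1/3}$ at a fixed spread and $T^{-1/5}$ in the worst case.

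## 1 Introduction

A provider that hosts several large language models (LLMs) can save much of its budget by reserving expensive models for the requests that need them. A Service Level Agreement (SLA) limits these savings by requiring that a fraction $\alpha$ of responses be satisfactory.

Woisetschläger et al. [1] study this problem when only the chosen model can be rated, and only with probability $\phi$. Their Theorem 2 and Corollary 1 bound the time-averaged cost gap and SLA violation of SLARouter by

$$
O\big(\beta T^{-1/4}+\beta F_{\min}+1/V\big)
\quad\text{and}\quad
O\big(T^{-1/2}\big)+(1-\phi)\beta F_{\min}. \tag{1}
$$

Here $V$ is a fixed tuning parameter and $F_{\min}$ is the best regularized cross-entropy of a satisfaction predictor. Their proof takes $\beta$ to be the number of models $M$. Two difficulties remain.

**The Error Floors.** When satisfaction is noisy, $F_{\min}$ is positive even for a correctly specified predictor. Neither bound in (1) then tends to zero under sparse feedback.

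**The Rating Bias.** Users who rate are not a fair sample. If dissatisfied users respond three times as often as satisfied ones, a true satisfaction rate of 75% appears as 50%. Such a distortion preserves the ranking of policies, but an SLA concerns the absolute level. Negativity bias, varying feedback rates, and feedback arriving in waves are the three open problems named in [1].

**Research Question.** *How quickly can a router become cost-optimal and SLA-compliant when it knows neither how often users respond nor how their responding depends on satisfaction?*

**Table 1.** Worst-case time-averaged errors. Logarithms and dependence on problem size and feedback rate are omitted. The symbol $\rho$ denotes a Slater margin.

| Method | Cost gap | SLA violation | Needs Slater | Predictor condition | Feedback |
|---|---|---|---|---|---|
| SLARouter [1] | $T^{-1/4}$ + floor | $T^{-1/2}$ + floor | yes | small loss | constant rate, unbiased |
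| Slivkins et al. [6] | $T^{-1/2}/\rho$ | $T^{-1/2}/\rho$ | yes | realizable | every request |
| Guo et al. [7], Ben Yahmed [8] | $T^{-1/2}$ | $T^{-1/2}$ | no | realizable | every request |
| Pandit et al. [9] | $T^{-1/2}/\rho$ | $T^{-1/2}$ | yes | realizable | every request |
| **This paper** | $T^{-1/2}$ | $T^{-1/2}$ | no | none | bursty, unbiased |
| **This paper**, fixed spread | $T^{-1/3}$ | $T^{-1/3}$ | no | none | bursty, unknown bias |
| **This paper**, any spread | $T^{-1/5}$ | $T^{-1/5}$ | no | none | bursty, unknown bias |

Our rows compare with the best mixture of policies in a given finite class. Corollary 2 gives the comparison with the benchmark of [1].

**Contributions.**

- **Guarantees under biased and bursty feedback.** With high probability, the routing rule used at *every* request is nearly feasible and nearly cost-optimal (Theorems 1 and 2). The algorithm needs neither the horizon, the feedback rates, nor a feasibility margin.
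- **A stronger result in the original setting.** Under the assumptions of [1], the cost term $MT^{-1/4}+1/V$ becomes $\tilde O(\sqrt{M/T})$ and the satisfaction floor disappears. For a finite predictor class, the cost floor becomes an approximation error, which is zero under correct specification (Corollary 2).
- **Matching lower bounds.** Every term of our rate is necessary (Theorem 3). In particular, unknown bias rules out the $T^{-1/2}$ rate of constrained bandits.

**Related Work.** SLARouter extends MESS+ [2] to sparse feedback. Later routing work treats budgets on feedback [3], chance constraints [4], and request-level constraints [5].

Constrained contextual bandits admit square-root bounds when the chosen action's outcome is always observed [6–9]. Ben Yahmed [8] also obtains logarithmic regret on non-degenerate instances, and Pandit et al. [9] bound violation without cancellation between rounds. For arbitrary policy classes, square-root bounds are known for knapsack constraints and concave objectives [10, 11]. Our unbiased case adds a guarantee at every request, under any feedback schedule and without Slater's condition. The minimax rates under unknown bias are, to our knowledge, new.

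Several ingredients are borrowed. The fact that a randomized treatment can identify an outcome that governs its own missingness is the shadow-variable idea from statistics [12, 13]. Mahrooghi et al. [14] use mediators for a related purpose in unconstrained bandits, and Morandi and Viswanathan [15] study selection bias in estimating LLM quality. Our exploration design and its sparsification argument come from Dudík et al. [16] and Agarwal et al. [17]. Elimination over mixtures appears in [10], and our budget search resembles level-set methods [18]. The exponent $1/3$ reflects paid exploration, as in partial monitoring [19]. Hiding one good policy is a standard lower-bound device for bandits with expert advice [20].

## 2 RatioRouter: LLM Routing with Service Level Guarantees from Biased Ratings

### 2.1 Problem Formulation

There are $M\ge2$ models. Request $x_t$ comes with visible costs $c_m(x_t)\in[0,1]$ and hidden satisfaction indicators $s_{m,t}\in\{0,1\}$. The pairs $(x_t,s_t)$ are IID with unknown law.

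Before seeing $x_t$, the router fixes a rule $p_t$ based on its past observations. It then calls model $m_t\sim p_t(\cdot\mid x_t)$.

**Inference Cost (Objective).** A rule $p$ has cost $C(p)=\mathbb E\sum_m p(m\mid x)c_m(x)$.

**Service Level Agreement (Constraint).** Its satisfaction is $S(p)=\mathbb E\sum_m p(m\mid x)s_m$. The SLA requires $S(p)\ge\alpha$, where $\alpha\in(0,1)$.

**Control Problem.** Let $\Pi$ be a class of at most $N$ deterministic policies, and let $\overline\Pi$ be the set of their mixtures. Define

$$
d=M\log(2N),\qquad S_{\max}=\max_{\pi\in\Pi}S(\pi),\qquad \Delta=S_{\max}-\min_{\pi\in\Pi}S(\pi).
$$

We call $\Delta$ the *spread*. It is unknown to the router.

**Assumption 1.** The SLA is feasible, that is, $S_{\max}\ge\alpha$.

Let $P^*$ attain $C^*=\min\{C(P):P\in\overline\Pi,\ S(P)\ge\alpha\}$. The time-averaged errors are

$$
\mathrm{Gap}_T=\frac1T\sum_{t=1}^TC(p_t)-C^*,\qquad
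\mathrm{Vio}_T=\alpha-\frac1T\sum_{t=1}^TS(p_t).
$$

By Azuma's inequality, using realized costs and outcomes changes these by $O(\sqrt{\log(2/\delta)/T})$ with probability $1-\delta$.

**Feedback Availability.** The router sees a positive rating, a negative rating, or nothing.

**Assumption 2.** Before $(x_t,s_t)$ is drawn, the environment chooses hidden rates $\phi_t^+,\phi_t^-\in[0,1]$, possibly using the entire past. Conditionally on everything so far, a satisfied user reports $+$ with probability $\phi_t^+$, and a dissatisfied user reports $-$ with probability $\phi_t^-$. For a known $b\in[0,\infty]$, the two rates are within a factor $e^b$ of each other.

The choice $b=\infty$ imposes no restriction and needs no prior knowledge. The model of [1] is the case $b=0$ with constant rates.

Put $\phi_t=\min\{\phi_t^+,\phi_t^-\}$. The *mass* of a period is the sum of $\phi_t$ over it. We write $n_t=\sum_{\tau<t}\phi_\tau$.

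### 2.2 Proposed RatioRouter Algorithm

**Methodology.** When two policies are tested side by side, the unknown rate $\phi_t^+$ cancels from the ratio of their expected numbers of positive ratings. Positive ratings therefore reveal ratios of satisfaction. Negative ratings likewise reveal ratios of dissatisfaction. For two policies of different quality, these two ratios determine the absolute level.

The router keeps an *incumbent* mixture $B$. To test *at rate* $\gamma$ means to use each request for the test independently with probability $\gamma$, and to serve the others with $B$.

A *call* is one execution of Compare, Duel, cost sampling, or direct counting, all defined below. Given $\delta\in(0,1)$, the $j$-th call uses

$$
\delta_j=\frac{\delta}{4j^2},\qquad L=\log\frac{2N}{\delta_j},\qquad \omega_k=\sqrt{\frac{2\log(4k^2/\delta_j)}{k}}.
$$

**Relative Satisfaction.** For mixtures $P,Q$ and $\zeta\in(0,1/2]$, define

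$$
Q^\zeta(m\mid x)=(1-\zeta)Q(m\mid x)+\frac\zeta M,\qquad
V(P,Q)=\mathbb E\sum_m\frac{P(m\mid x)}{Q^\zeta(m\mid x)}.
$$

> **Compare**$(\mathcal P,\zeta,\gamma)$, for a polytope $\mathcal P\subseteq\overline\Pi$.
>
> 1. Serve $\lceil ML/\zeta^2\rceil$ requests with $B$, and let $\hat V$ be the empirical version of $V$ on them. Choose $Q\in\mathcal P$ with $\hat V(P,Q)\le3M$ for all $P\in\mathcal P$.
> 2. Test $Q^\zeta$ at rate $\gamma$. Let $U(P)$ be the sum of $P(m_t\mid x_t)/Q^\zeta(m_t\mid x_t)$ over the test requests rated $+$.
> 3. Stop when $U^*:=\max_{\mathcal P}U$ reaches $H:=2^{11}ML/(\alpha\zeta^2)$. Return the linear function $R=U/U^*$.

**Absolute Satisfaction.** At accuracy $\epsilon$, set $\xi=\alpha\epsilon/36$ and $\kappa=\alpha\xi/16$.

> **Duel**$(P,P',o,z)$, for $o\in\{+,-\}$ and $z\in\{-1,0\}$.
>
> At rate $\epsilon$, toss a fair coin between $P$ and $P'$. A test request rated $o$ yields the mark $1$ if $P$ was chosen and the mark $z$ otherwise. Return the mean $\bar z_k$ of the first $k$ marks as soon as $\omega_k\le\kappa\bar z_k$.

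> **Level**$(\epsilon)$.
>
> 1. If $b\le2\xi$, count directly: serve with $B$ until the number $k$ of ratings satisfies $\omega_k\le\xi/2$, and return the fraction $\hat s$ that are positive.
> 2. Otherwise, for $\zeta=1/2,1/4,\dots$, compute $R=\text{Compare}(\overline\Pi,\zeta,\epsilon)$ and $g=1-\min R$. If $g\ge5\zeta$, go to step 3. If instead $6\zeta\le\epsilon$, return "flat".
> 3. Let $\pi^+,\pi^-\in\Pi$ maximize and minimize $R$, and put $A=(\pi^++\pi^-)/2$. Compute
> $$\hat u=\text{Duel}(\pi^+,\pi^-,+,-1),\quad \hat v=\text{Duel}(\pi^-,\pi^+,-,-1),\quad \hat w=\text{Duel}(A,B,+,0).$$
> Return $\hat s=\dfrac{\hat v}{\hat u+\hat v}\Big(\dfrac1{\hat w}-1\Big)$.

**Routing Decision.** The main loop halves the error in each epoch. It raises its cost budget only after finding that the current budget is too small.

> **Algorithm 1: RatioRouter.**
>
> Start with any $B$, and replace it by a maximizer of $\text{Compare}(\overline\Pi,1/2,1)$. Then run an epoch for each $\epsilon=\alpha/4,\alpha/8,\dots$:
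>
> 1. *Cost sampling.* Serve $\lceil8L/\epsilon^2\rceil$ requests with $B$. Let $\hat C$ be the empirical cost function.
> 2. Run $\text{Level}(\epsilon)$. If it returns "flat", set $B\in\arg\min_{\overline\Pi}\hat C$ and end the epoch. Otherwise keep its output $\hat s$.
> 3. For $h=\epsilon,\ \frac43\epsilon,\ (\frac43)^2\epsilon,\dots$:
>    - Set $\mathcal P=\{P\in\overline\Pi:\hat C(P)\le\hat C(B)+h\}$.
>    - For $\eta=\alpha,\alpha/2,\dots,\epsilon/4$: compute $R=\text{Compare}(\mathcal P,\alpha\eta/9,\min\{1,\epsilon/\eta\})$, set $\hat S=\hat sR/R(B)$, and delete from $\mathcal P$ every $P$ with $\hat S(P)<\alpha-2\epsilon-\eta$.
>    - If some $P\in\mathcal P$ has $\hat S(P)\ge\alpha-3\epsilon/4$, make the one with least $\hat C$ the incumbent and end the epoch.

If a step is undefined, the router uses $B$ from then on. This happens only outside the high-probability event used below.

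## 3 Performance Analysis

All proofs are in Appendix A. Constants in $O(\cdot)$ depend only on $\alpha$ unless stated otherwise. The lemmas of this section hold on one event $\mathcal G$ of probability at least $1-\delta$. We write $\Lambda=\log(1/(\epsilon\delta))$.

### 3.1 Satisfaction Estimation

**Lemma 1.** Suppose $\sigma:=\max_{\mathcal P}S\ge\alpha/2$. Then $\text{Compare}(\mathcal P,\zeta,\gamma)$ uses mass $O(ML/(\gamma\zeta^2))$, and its output satisfies $|R(P)-S(P)/\sigma|\le\zeta$ for all $P\in\mathcal P$.

Mass bounds also apply to a procedure that never finishes because feedback dries up.

Call the incumbent *admissible* at accuracy $\epsilon$ if $S(B)\ge\alpha-2\epsilon$ and $C(B)\le C^*+4\epsilon/\alpha$. The next two lemmas assume that the current epoch and all earlier ones begin with admissible incumbents.

**Lemma 2.** If Level returns "flat", then $\Delta\le\epsilon$. If it returns $\hat s$, then $|\hat s-S(B)|\le\xi$. It uses mass $O(\Lambda W(\epsilon))$, where

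$$
W(\epsilon)=\frac d{\epsilon^2}+\mathbf 1\{\epsilon<18b/\alpha\}\,\frac{d+\epsilon^{-2}}{\epsilon\max\{\Delta,\epsilon\}^2}. \tag{2}
$$

A small spread makes the level hard to identify. It also makes the level less important, because every policy is then nearly feasible. This is why (2) stays finite as $\Delta\to0$.

**Lemma 3.** Epoch $\epsilon$ uses mass $O(\Lambda^2W(\epsilon))$. Every rule it uses satisfies
$$S(p_t)\ge\alpha-7\epsilon,\qquad C(p_t)\le C^*+7\epsilon/\alpha.$$
The incumbent it produces is admissible at accuracy $\epsilon/2$.

### 3.2 SLA Satisfaction

Inverting (2) gives the rate $r(n)=r_1(n)+r_2(n)+r_3(n)$, where

$$
r_1=\sqrt{\frac dn},\qquad
r_2=\min\Big\{b,\ \frac d{\Delta^2n},\ \Big(\frac dn\Big)^{1/3}\Big\},\qquad
r_3=\min\Big\{b,\ \frac1{(\Delta^2n)^{1/3}},\ \frac1{n^{1/5}}\Big\}. \tag{3}
$$

Division by zero gives $\infty$. The three terms pay for learning to route, finding two policies of different quality, and measuring the absolute level.

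**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all $t$,

$$
S(p_t)\ge\alpha-O\Big(r(n_t)\log^2\frac{n_t+2}{\delta}\Big).
$$

Since the bound holds at every request, it can be averaged over any billing period.

**Corollary 1.** Fix $\phi\in(0,1]$ and an integer $t_0\ge1$. On the same event, if $n_t\ge\phi(t-t_0)$ for all $t\le T$, then

$$
\frac1T\sum_{t=1}^T\big(\alpha-S(p_t)\big)_+\le\frac{t_0}T+O\Big(r(\phi T)\log^3\frac{T+2}\delta\Big). \tag{4}
$$

### 3.3 Cost Optimality

**Theorem 2.** On the event of Theorem 1, simultaneously for all $t$,

$$
C(p_t)\le C^*+O\Big(r(n_t)\log^2\frac{n_t+2}{\delta}\Big).
$$

Under the condition of Corollary 1, the right side of (4) also bounds $\frac1T\sum_t(C(p_t)-C^*)_+$.

For unbiased ratings, the rate is $\sqrt{d/(\phi T)}$. Now suppose, as [1] does, that some model has satisfaction at least $q>\alpha$. If $\Pi$ contains that model and any policy that misses the SLA, then $\Delta\ge q-\alpha$. The rate is then $\tilde O(T^{-1/3})$ under arbitrary bias, which is still faster than the cost rate in (1).

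The benchmark of [1] is $C^{\mathrm{OPT}}$, the least cost among *all* stationary rules that meet the SLA. To compare with it, take a finite class $\mathcal F$ of predictors with values in $[0,1]^M$. Let $\Pi_{\mathcal F}$ consist of the $M$ constant policies and the policies

$$
x\mapsto\arg\max_m\{\theta f_m(x)-(1-\theta)c_m(x)\},\qquad f\in\mathcal F,\quad\theta\in\{0,\tfrac1T,\dots,1\}.
$$

Define the approximation error $\mathcal E=\min_{f\in\mathcal F}\mathbb E\max_m|f_m(x)-\mathbb E[s_m\mid x]|$.

**Corollary 2.** Suppose some model has satisfaction at least $q>\alpha$.

(a) The class $\Pi_{\mathcal F}$ satisfies Assumption 1, and
$$C^*\le C^{\mathrm{OPT}}+\frac{2\mathcal E+4/T}{q-\alpha}.$$
Moreover, $\mathcal E$ is at most $M$ times the least cross-entropy in $\mathcal F$, averaged over models.

(b) Assume the setting of [1]: $\phi_t^\pm=\phi$, and the predictor's regularized cross-entropy $F(\mathbf z)$ is $L_F$-smooth and $\mu_F$-Polyak–Łojasiewicz, with unbiased single-sample gradients of variance at most $\sigma_F^2$. For $T\ge M$, train the predictor by SGD on $\lceil\sqrt{MT}\rceil$ uniformly routed requests. Then run Algorithm 1 with $b=0$, $\delta=1/T$, and $\mathcal F$ consisting of that predictor. This gives

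$$
\mathbb E[(\mathrm{Vio}_T)_+]\le\tilde O\Big(\sqrt{\tfrac MT}\Big),\qquad
\mathbb E\Big[\frac1T\sum_tC(p_t)\Big]\le C^{\mathrm{OPT}}+\tilde O\Big(\sqrt{\tfrac MT}\Big)+\frac{2MF_{\min}}{q-\alpha}.
$$

As in (1), the constants here may depend on $\alpha,q,\phi$ and the SGD constants.

Part (b) needs neither of the smallness conditions on $F_{\min}$ in Assumption 3 of [1]. In part (a), noisy satisfaction alone creates no floor.

### 3.4 Minimax Optimality

**Theorem 3.** Let $a_0=\min\{\alpha,1-\alpha\}$. There are $c,K_0>0$, depending only on $\alpha$, with the following property. Let
$$M\ge3,\quad N\ge M^{K_0},\quad 0<\phi\le\tfrac18,\quad 0\le\Delta\le\tfrac{a_0}8,\quad b\in[0,\infty],\quad T\ge1.$$
For every router, even one that knows these parameters, some instance satisfies Assumptions 1 and 2, has spread at least $\Delta$ and constant rates $\phi^\pm\ge\phi$, and gives

$$
\Pr\Big\{\max\{\mathrm{Gap}_T,\mathrm{Vio}_T\}\ge c\min\{1,r(\phi T)\}\Big\}\ge\frac14.
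$$

The rate $r$ is nonincreasing in $\Delta$. Theorems 1–3 therefore identify $\min\{1,r(\phi T)\}$, up to logarithms, as the minimax error achievable with high probability over this class.

## 4 Practical Considerations

**Exact Compliance.** Suppose $S_{\max}\ge\alpha+\rho$, and run the algorithm with target $\alpha+\nu$ for some $0<\nu<\rho$. Mixing $P^*$ with the most satisfying policy shows that the benchmark cost rises by at most $\nu/\rho$. Every request at which the error in Theorem 1 is below $\nu$ then has $S(p_t)\ge\alpha$.

**Computation.** The choice of $Q$ in Compare is an approximate concave maximization (Appendix A.2). Every other optimization is a linear program over $\overline\Pi$ with $O(\log(1/\epsilon))$ additional constraints. These problems have $N$ variables, and $N\le M+T+1$ in Corollary 2(b).

**Both Rating Types Are Needed.** Take two models with costs $(0,1)$, and let $\phi^+=0$. Satisfaction rates $(\alpha,1)$ with $\phi^-=1$ produce the same observations as rates $(0,1)$ with $\phi^-=1-\alpha$. On each history, the cost gap in the first instance and the violation in the second sum to $\alpha$. Complaints alone therefore cannot support both guarantees.

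## 5 Conclusion

An absolute satisfaction target can be met at nearly optimal cost from ratings that are sparse, bursty, and biased by an unknown amount. Expression (3) gives the best possible rate up to logarithms.

Our results are theoretical, and the constants are not tuned for deployment. We assume IID requests, and response rates that depend on time and satisfaction but not otherwise on the current request or model. Relaxing these two assumptions is the natural next step.

# Appendix

## A Proofs

### A.1 The Event $\mathcal G$

Let $\mathbb E_t$ condition on everything before request $t$ is drawn, including $\phi_t^\pm$. Each of the following standard bounds holds at all times simultaneously, with probability at least $1-\delta'$.

**(F1)** If $0\le X_t\le1/\lambda$, then
$$\Big|\sum_t(X_t-\mathbb E_tX_t)\Big|\le\lambda\sum_t\mathbb E_tX_t^2+\frac{\log(2/\delta')}{\lambda}.$$

**(F2)** If $0\le X_t\le1$, then $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\log(1/\delta')$.

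**(F3)** Suppose some requests yield marks in $[-1,1]$. The average of the first $k$ marks is within $\sqrt{2\log(4k^2/\delta')/k}$ of the average of their conditional means. Each mean conditions on the past and on a mark being produced.

All three follow from Ville's inequality for exponential supermartingales. For (F1), use $e^y\le1+y+y^2$ for $|y|\le1$. For (F2), use $e^{-y}\le1-y/2$ on $[0,1]$. For (F3), use Hoeffding's lemma at each mark and a union bound over $k$.

Each call below uses at most two events. Given the history at the start of the $j$-th call, each of its events fails with probability at most $\delta_j$. Let $\mathcal G$ be the intersection of all these events. Then $\Pr(\mathcal G^c)\le\sum_j2\delta_j<\delta$.

The proofs show that an epoch makes $O(\log^2(1/\epsilon))$ calls, whatever the values of $\delta_j$. Hence $j=O(\Lambda^3)$ during epoch $\epsilon$. It follows that $\log(1/\delta_j)=O(\Lambda)$ and $ML=O(d\Lambda)$.

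### A.2 Proof of Lemma 1

**Existence of $Q$.** Maximize the empirical mean of $\sum_m\log Q^\zeta(m\mid x)$ over $\mathcal P$. First-order optimality gives, for all $P\in\mathcal P$,
$$\hat V(P,Q)\le\hat V(Q,Q)\le M/(1-\zeta)\le2M.$$
The requirement of $3M$ leaves room for approximate optimization.

**Population Variance.** Put $\mu=\zeta/M$, $k=\lceil1/\mu\rceil$, and $\tau=\lceil ML/\zeta^2\rceil$. There are at most $N^{k+1}$ pairs consisting of a policy $\pi$ and an average $\tilde Q$ of $k$ policies. Apply (F2) to $\mu/\tilde Q^\zeta(\pi(x)\mid x)$ for each pair. With probability at least $1-\delta_j$, all pairs satisfy

$$
V(\pi,\tilde Q)\le2\hat V(\pi,\tilde Q)+\frac{2(k+1)L}{\mu\tau}\le2\hat V(\pi,\tilde Q)+4M, \tag{5}
$$

where we used $k+1\le2/\mu$.

Now let $\tilde Q$ be the average of $k$ independent draws from $Q$. Fix $(x,m)$, and write $p=Q(m\mid x)$ and $Z=k\tilde Q(m\mid x)\sim\mathrm{Bin}(k,p)$. We have $\tilde Q^\zeta\ge(1-\zeta)(Z+1)/k$ and $\mathbb E[1/(Z+1)]\le1/((k+1)p)$. Together with Jensen's inequality, these give

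$$
\frac1{Q^\zeta}\le\mathbb E\frac1{\tilde Q^\zeta}\le\min\Big\{\frac1{(1-\zeta)p},\frac1\mu\Big\}\le\frac2{Q^\zeta}.
$$

Averaging (5) over $\tilde Q$ and over $\pi\sim P$ yields
$$V(P,Q)\le4\hat V(P,Q)+4M\le16M\qquad(P\in\mathcal P).$$

**Accuracy.** Let $\Phi=\gamma\sum_t\phi_t^+$, summed over the requests since testing began. The increment of $U(\pi)$ lies in $[0,1/\mu]$. Its conditional mean is $\gamma\phi_t^+S(\pi)$, and its conditional second moment is at most $\gamma\phi_t^+V(\pi,Q)$.

Apply (F1) to each $\pi$ with $\lambda=\alpha\zeta/(256M)$ and $\delta'=\delta_j/N$, and average over $\pi\sim P$. At all times and for all $P\in\mathcal P$,

$$
|U(P)-\Phi S(P)|\le16\lambda M\Phi+L/\lambda\le e:=\zeta(\sigma\Phi+H)/8.
$$

Taking maxima over $\mathcal P$ gives $|U^*-\sigma\Phi|\le e\le(\sigma\Phi+H)/16$. Therefore

$$
\sigma\Phi\le\tfrac{17}{15}\max\{U^*,H\}. \tag{6}
$$

At the stopping time $U^*\ge H$, so $e\le\frac4{15}\zeta U^*$. Thus

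$$
\Big|\frac{U(P)}{U^*}-\frac{S(P)}\sigma\Big|
\le\frac{|U(P)-\Phi S(P)|}{U^*}+\frac{S(P)}\sigma\cdot\frac{|\sigma\Phi-U^*|}{U^*}
\le\frac{2e}{U^*}\le\zeta.
$$

**Mass.** Before stopping, (6) gives $\Phi=O(H)$. The call therefore uses mass at most $\tau+O(H/\gamma)+1$. ∎

### A.3 Proof of Lemma 2

Admissibility and $\epsilon\le\alpha/4$ give $S(B)\ge\alpha/2$.

**Small Bias.** Suppose $b\le2\xi$. Given that a rating arrives, it is positive with probability
$$\frac{\phi_t^+S(B)}{\phi_t^+S(B)+\phi_t^-(1-S(B))}.$$
Its log-odds differ from those of $S(B)$ by at most $b$, unless both probabilities equal $1$. The logistic function is $\frac14$-Lipschitz, so (F3) gives $|\hat s-S(B)|\le\xi/2+b/4\le\xi$.

The call needs $O(\Lambda/\epsilon^2)$ ratings, and each request is rated with probability at least $\phi_t$. By (F2), it uses mass $O(\Lambda/\epsilon^2)$.

From now on $b>2\xi$, so the indicator in (2) equals one.

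**Finding Two Policies.** Let $D=\Delta/S_{\max}$, so that $\Delta\le D\le\Delta/\alpha$. Lemma 1 gives $|g-D|\le\zeta$. Whenever $g<5\zeta$, we have $\Delta<6\zeta$. This proves the claim about "flat".

Every value of $\zeta$ that is used exceeds $\max\{\Delta,\epsilon\}/12$. Indeed, either $\zeta=1/2$, or neither exit was taken at $2\zeta$. So there are $O(\log(1/\epsilon))$ calls. Summing the geometric series from Lemma 1 bounds their mass by

$$
O\Big(\frac{d\Lambda}{\epsilon\max\{\Delta,\epsilon\}^2}\Big).
$$

Suppose step 3 is reached. Put $\Delta'=S(\pi^+)-S(\pi^-)$ and $a=S(A)$. Since $g\ge5\zeta$,
$$\Delta'/S_{\max}\ge g-2\zeta\ge(g+\zeta)/2\ge D/2.$$
Also $D\ge4\zeta$ and $S(\pi^+)\ge(1-\zeta)S_{\max}$. Hence

$$
\Delta'\ge\Delta/2,\qquad\Delta\ge\alpha\epsilon/3,\qquad a\ge\alpha/4. \tag{7}
$$

**Accuracy of the Duels.** Given that a mark is produced, the response rate cancels from its distribution. Whatever the feedback schedule, the conditional means in the three duels are

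$$
u=\frac{\Delta'}{2a},\qquad v=\frac{\Delta'}{2(1-a)},\qquad w=\frac a{a+S(B)}.
$$

They satisfy $a=v/(u+v)$ and $S(B)=a(1/w-1)$.

By (F3) and the stopping rule, each of $u/\hat u$, $v/\hat v$, and $w/\hat w$ lies in $[1-\kappa,1+\kappa]$. The log-odds of $\hat a=\hat v/(\hat u+\hat v)$ are therefore within $4\kappa$ of those of $a$, so $|\hat a-a|\le\kappa$. Also $|1/\hat w-1/w|\le\kappa/w$ and $w\ge\alpha/8$. Consequently,

$$
|\hat s-S(B)|\le\hat a\Big|\frac1{\hat w}-\frac1w\Big|+\frac{|\hat a-a|}w\le\frac{2\kappa}w\le\xi.
$$

**Mass of the Duels.** Consider a duel with mean $y\in\{u,v,w\}$. By (7), $y=\Omega(\epsilon)$. Once $\omega_k\le\kappa y/2$, we have $\bar z_k\ge y/2$ and the duel stops. It therefore needs $O(\Lambda/(\epsilon y)^2)$ marks.

A request produces a mark with probability at least $\epsilon\varrho\phi_t$, where $\varrho$ equals $a$, $1-a$, and $(a+S(B))/2$ in the three duels. By (F2), the mass is $O(\Lambda/(\epsilon^3y^2\varrho))$.

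In the first two duels $y^2\varrho\ge\Delta'^2/4$, and in the third $y^2\varrho=\Omega(1)$. By (7), their total mass is $O(\Lambda/(\epsilon^3\max\{\Delta,\epsilon\}^2))$. ∎

### A.4 Proof of Lemma 3

By Hoeffding's inequality and a union bound, $|\hat C-C|\le\epsilon/4$ on $\overline\Pi$ with probability at least $1-\delta_j$. Cost sampling uses mass $O(d\Lambda/\epsilon^2)$.

In steps 1 and 2, the router departs from $B$ with probability at most $\epsilon$. The claimed bounds on $p_t$ therefore hold there.

If Level returns "flat", every policy has satisfaction at least $\alpha-\epsilon$. The new incumbent has cost at most $C^*+\epsilon/2$, so it is admissible at $\epsilon/2$. It remains to analyze step 3.

**Elimination.** Fix $h$. We prove by induction over the stages that $B\in\mathcal P$ and that, at stage $\eta$,

$$
|\hat S(P)-S(P)|\le\eta\qquad\text{for all }P\in\mathcal P. \tag{8}
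$$

Initially $B\in\mathcal P$. While this holds, $\sigma=\max_{\mathcal P}S\ge\alpha/2$, so Lemma 1 applies with $\zeta=\alpha\eta/9$.

We have $\xi\le\zeta\le\alpha/4$, hence $R(B)\ge\alpha/4$ and $|\hat s-\sigma R(B)|\le2\zeta$. Since $0\le R\le1$ on $\mathcal P$,

$$
|\hat S(P)-S(P)|\le\Big|\frac{\hat s}{R(B)}-\sigma\Big|+\sigma\zeta\le\frac{8\zeta}\alpha+\zeta\le\eta.
$$

Thus no mixture with $S\ge\alpha-2\epsilon$ is deleted. In particular $B$ survives, which completes the induction.

Survivors of stage $\eta$ have $S\ge\alpha-2\epsilon-2\eta$. So on entering stage $\eta$, every $Q\in\mathcal P$ satisfies

$$
S(Q)\ge\alpha-2\epsilon-4\eta. \tag{9}
$$

At the first stage, (9) is trivial.

**The Budget Search.** Let $h^*=\hat C(P^*)-\hat C(B)\le1$. The mixture $\frac34P^*+\frac14B$ has satisfaction at least $\alpha-\epsilon/2$ and empirical cost $\hat C(B)+\frac34h^*$. If $h\ge\frac34h^*$, it survives every stage. By (8) with $\eta=\epsilon/4$, it then passes the final test.

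A failure at $h$ therefore implies $\frac43h<h^*$. Hence there are $O(\log(1/\epsilon))$ trials, and each of them has

$$
h\le\max\{\epsilon,h^*\}. \tag{10}
$$

**The Rules Used.** In step 3, $p_t$ is either $B$ or $(1-\gamma)B+\gamma Q^\zeta$, where $\gamma\eta\le\epsilon$ and $\zeta\le\eta$. By (9),
$$S(p_t)\ge\alpha-2\epsilon-\gamma(4\eta+\zeta)\ge\alpha-7\epsilon.$$

By (10), $\hat C(Q)\le\max\{\hat C(B)+\epsilon,\hat C(P^*)\}$. This gives $C(Q)\le C^*+4\epsilon/\alpha+3\epsilon/2$. Smoothing adds at most $\gamma\zeta\le\epsilon$ to the cost of $p_t$, so $C(p_t)\le C^*+7\epsilon/\alpha$.

**The New Incumbent.** By (8), its satisfaction is at least $\alpha-\epsilon$. If $P^*$ is within the final budget, then $P^*$ survives and passes the final test. Otherwise every candidate has smaller empirical cost than $P^*$.

In both cases the new incumbent has empirical cost at most $\hat C(P^*)$, and hence true cost at most $C^*+\epsilon/2$. It is admissible at $\epsilon/2$.

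**Mass.** By Lemma 1, one trial uses mass

$$
O\Big(\sum_\eta\frac{d\Lambda}{\eta^2}\max\{1,\eta/\epsilon\}\Big)=O(d\Lambda/\epsilon^2).
$$

There are $O(\log(1/\epsilon))$ trials, each with $O(\log(1/\epsilon))$ calls. Adding the bound of Lemma 2 gives $O(\Lambda^2W(\epsilon))$. ∎

### A.5 Proof of Theorems 1 and 2

We work on $\mathcal G$. By Lemma 1, initialization uses mass $O(d\log(2/\delta))$. During it, $r_1(n_t)\log^2((n_t+2)/\delta)=\Omega(1)$, so both bounds are trivial.

Initialization produces $B$ with $S(B)\ge\alpha/2$ and $C(B)\le1$. This is admissible at $\epsilon=\alpha/4$. By induction, Lemma 3 applies to every epoch.

Let request $t$ belong to epoch $\epsilon$. By Lemma 3, it suffices to show
$$\epsilon=O\big(r(n_t)\log^2((n_t+2)/\delta)\big).$$
This is immediate if $\epsilon\le n_t^{-1/2}$. Otherwise $\Lambda\le\log(n_t/\delta)$.

Since $W(\epsilon/2)\ge2W(\epsilon)$, summing over initialization and the epochs so far gives $n_t\le K_1\Lambda^2W(\epsilon)$ for a constant $K_1\ge1$. Put $n'=n_t/(3K_1\Lambda^2)$. At least one of the three summands of $W(\epsilon)$ is at least $n'$:

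- If $d/\epsilon^2\ge n'$, then $\epsilon\le r_1(n')$.
- If $\epsilon<18b/\alpha$ and $\epsilon\max\{\Delta,\epsilon\}^2\le d/n'$, then $\epsilon=O(r_2(n'))$.
- If $\epsilon<18b/\alpha$ and $\epsilon^3\max\{\Delta,\epsilon\}^2\le1/n'$, then $\epsilon=O(r_3(n'))$.

The function $n\mapsto nr(n)$ is nondecreasing, so $r(n')\le3K_1\Lambda^2r(n_t)$. This proves both per-request bounds. The averaged cost bound follows from the summation in the next proof. ∎

### A.6 Proof of Corollary 1

Each of the first $t_0$ requests contributes at most $1$. For $t>t_0$, since $r(n)$ is nonincreasing and $nr(n)$ is nondecreasing,

$$
r(n_t)\le r(\phi(t-t_0))\le\frac T{t-t_0}\,r(\phi T).
$$

Sum the harmonic series and use $n_t\le T$. ∎

### A.7 Proof of Corollary 2

**Part (a).** The constant policy of the good model gives Assumption 1. Let $f$ attain $\mathcal E$, and let $S_f$ denote satisfaction computed from $f$. Then $|S_f-S|\le\mathcal E$ for every rule.

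Fix any rule $p$ with $S(p)\ge\alpha$. For $\theta\in[0,1]$, rounding $\theta$ to the nearest grid point changes the score $\theta S_f-(1-\theta)C$ of any rule by at most $1/T$. The policy $\pi$ at that grid point maximizes the rounded score over all rules. Hence

$$
\theta\big(S_f(\pi)-S_f(p)\big)+(1-\theta)\big(C(p)-C(\pi)\big)\ge-2/T.
$$

By the minimax theorem, a single mixture $P$ satisfies this inequality for every $\theta$. Taking $\theta=0$ and $\theta=1$ gives
$$C(P)\le C(p)+2/T,\qquad S(P)\ge\alpha-e,\qquad e:=2\mathcal E+2/T.$$

Mixing in the good model with weight $e/(q-\alpha+e)$ restores feasibility. It adds at most $e/(q-\alpha)$ to the cost. Taking the infimum over $p$ proves the bound on $C^*$.

For any predictor $f$, Jensen's inequality gives
$$\mathbb E\max_m|f_m-\mathbb E[s_m\mid x]|\le\sum_m\mathbb E|f_m-s_m|.$$
As observed in [1], $|f_m-s_m|$ is at most the corresponding log-loss. This proves the last claim.

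**Part (b).** The rated warm-up samples are IID and independent of their number $k\sim\mathrm{Bin}(\tau,\phi)$, where $\tau=\lceil\sqrt{MT}\rceil$. Use each sample once. At step $i\ge0$, take the step size $2/(\mu_F(i+i_0))\le1/L_F$, where $i_0=2L_F/\mu_F\ge2$.

Smoothness and the Polyak–Łojasiewicz inequality give the usual recursion for $e_i=\mathbb EF(\mathbf z_i)-F_{\min}$:

$$
e_{i+1}\le\Big(1-\frac2{i+i_0}\Big)e_i+\frac{2L_F\sigma_F^2}{\mu_F^2(i+i_0)^2}.
$$

By induction, $e_i\le\max\{i_0e_0,\,2L_F\sigma_F^2/\mu_F^2\}/(i+i_0)$. Since $\mathbb E[1/(k+1)]\le1/(\phi\tau)$, part (a) gives
$$\mathbb E[\mathcal E]\le MF_{\min}+O(\sqrt{M/T}).$$

The warm-up adds at most $\tau/T$ to either average. Conditionally on the warm-up, apply Corollary 1, Theorem 2, and part (a) with $b=0$ and $N=M+T+1$. The failure event adds at most $1/T$. ∎

### A.8 Proof of Theorem 3

Write $n=\phi T$, $K=M-1$, and $J=N-M$. Label the models $0,\dots,K$. Requests are uniform on $\{1,\dots,K\}^J$. The class $\Pi$ consists of the constant policies and the coordinate policies $\pi_i(x)=x^{(i)}$.

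We fix a small constant $c_1\le a_0/8$ and then a large $K_0$, both depending only on $\alpha$. In particular, we may assume $d\le4K\log J$ and $3J^{-1/16}\le1/16$.

**A Hidden Policy.** Define
$$z_i(x,m)=\mathbf 1\{x^{(i)}=m\}-1/K\quad(m\ge1),\qquad z_i(x,0)=0.$$

Fix parameters with $|s-\alpha|\le a_0/4$, $0\le G\le a_0/8$, and constant rates $\phi^\pm\in[\phi,3\phi]$. In instance $i$, each model $m\ge1$ satisfies the user with probability $s+2Gz_i(x,m)$. Model $0$ has a fixed satisfaction probability, the same for all $i$.

Let $\mathbb P_i$ be the law of the router's history in instance $i$, including its internal randomness. Let $\mathbb P_0$ be the law when $G$ is replaced by $0$ and the other parameters are unchanged.

An observation $o\in\{+,-,\emptyset\}$ multiplies the likelihood ratio $d\mathbb P_i/d\mathbb P_0$ by $1+g(o)z_i(x,m)$, where

$$
g(+)=\frac{2G}s,\qquad g(-)=-\frac{2G}{1-s},\qquad g(\emptyset)=\frac{2G(\phi^--\phi^+)}{1-s\phi^+-(1-s)\phi^-}.
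$$

Under $\mathbb P_0$, given $x$ and any $m\ge1$, the variable $g(o)$ has mean zero and second moment $\chi=O(\phi G^2)$.

**Lemma A.1.** Let $\nu_t$ be the probability that the rule $p_t$ calls a model other than $0$. Suppose that $\sum_t\nu_t\le\theta T$ on every history, and that
$$\chi\theta T\le\tfrac1{16}K\log J,\qquad\chi T\le J^{1/4}.$$
Then $\bar{\mathbb P}=\frac1J\sum_i\mathbb P_i$ satisfies, for every $t\le T$,

$$
\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le\frac1{16},\qquad\frac1J\sum_i\mathbb E_{\mathbb P_i}[z_i(x_t,m_t)]\le\frac1{16}.
$$

*Proof.* Put $\Gamma=J^{1/8}$. Let $Z_{i,t}$ be the likelihood ratio after $t$ requests, frozen once it exceeds $\Gamma$. Its increment is $\ell_i\,g(o_t)z_i(x_t,m_t)$, where
$$\ell_i=Z_{i,t-1}\mathbf 1\{Z_{i,t-1}\le\Gamma\}\le\Gamma.$$
Unmarked expectations in this proof are under $\mathbb P_0$.

For fixed $m\ge1$, the variables $z_i(x,m)$ are independent and centered, with variance at most $1/K$. Bounding a maximum by a sum shows that any coefficients $|v_i|\le v$ satisfy

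$$
\mathbb E_x\max_m\Big(\frac1J\sum_iv_iz_i(x,m)\Big)^2\le\frac{v^2}J. \tag{11}
$$

The same bound holds with $z_i^2-\mathbb E_xz_i^2$ in place of $z_i$.

The average $\bar Z_t=\frac1J\sum_iZ_{i,t}$ is a martingale. Applying (11) to its increments gives
$$\mathbb E(\bar Z_T-1)^2\le\chi T\Gamma^2/J\le J^{-1/2}.$$

Next let $\Psi_t=\frac1J\sum_iZ_{i,t}^2$. Split $z_i^2$ into its mean and its centered part. Apply (11) to the latter with $v_i=\ell_i^2$ to obtain

$$
\mathbb E[\Psi_t\mid\text{past}]\le(1+\chi\nu_t/K)\Psi_{t-1}+\chi\Gamma^2/\sqrt J.
$$

Multiply by the predictable factor $\exp(-\chi\sum_{\tau\le t}\nu_\tau/K)$ and telescope. This gives
$$\mathbb E\Psi_T\le e^{\chi\theta T/K}\big(1+\chi T\Gamma^2/\sqrt J\big)\le2J^{1/16}.$$

By a change of measure at the freezing time,

$$
\frac1J\sum_i\mathbb P_i(Z_{i,T}>\Gamma)=\frac1J\sum_i\mathbb E\big[Z_{i,T}\mathbf 1\{Z_{i,T}>\Gamma\}\big]\le\frac{\mathbb E\Psi_T}\Gamma\le2J^{-1/16}.
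$$

On histories without freezing, $Z_{i,T}$ is the true likelihood ratio. So every event $E$ satisfies
$$\bar{\mathbb P}(E)\le2J^{-1/16}+\mathbb E[\bar Z_T\mathbf 1_E]\le\mathbb P_0(E)+2J^{-1/16}+J^{-1/4}.$$

Similarly, by (11), the second quantity in the lemma is at most
$$2J^{-1/16}+\mathbb E\Big[\frac1J\sum_i\ell_iz_i(x_t,m_t)\Big]\le2J^{-1/16}+\Gamma/\sqrt J.$$
Both errors are at most $3J^{-1/16}\le1/16$. ∎

It suffices to prove the theorem with $r$ replaced by each of $r_1,r_2,r_3$ in turn.

**The Term $r_1$.** Let model $0$ have cost $1$ and satisfaction $1$, and let the other models have cost $0$. Use the hidden-policy family with
$$\phi^\pm=\phi,\qquad G=c_1\min\{1,r_1\},\qquad s=\alpha-2G(1-1/K).$$
In instance $i$ we have $S(\pi_i)=\alpha$. Hence $C^*=0$, and the spread is at least $1-\alpha\ge\Delta$.

Write $z_i(p)$ for the mean of $z_i(x,m)$ under a rule $p$. Every rule satisfies $S(p)\le C(p)+s+2Gz_i(p)$. Therefore

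$$
\mathrm{Gap}_T+\mathrm{Vio}_T\ge2GX_i,\qquad X_i:=\frac1T\sum_t\Big(1-\frac1K-z_i(p_t)\Big)\in[0,1].
$$

Since $\chi T=O(c_1^2d)$, Lemma A.1 applies with $\theta=1$. Some $i$ thus has $\mathbb E_{\mathbb P_i}X_i\ge7/16$, which implies $\mathbb P_i(X_i\ge1/4)\ge1/4$. On that event, one of the two errors is at least $G/4$.

**Two Worlds.** For the terms $r_j$ with $j\in\{2,3\}$, we may assume $b>0$. Let model $0$ have cost $0$ and the other models cost $1$. Put $\epsilon=c_1\min\{1,r_j\}$ and $G=\max\{\Delta,\epsilon\}$. Consider the following parameters.

| | $s$ | $\phi^+$ | $\phi^-$ |
|---|---|---|---|
| World I | $\alpha$ | $2\phi$ | $2\phi$ |
| World II | $\alpha-\epsilon$ | $2\phi\,\frac{\alpha}{\alpha-\epsilon}$ | $2\phi\,\frac{1-\alpha}{1-\alpha+\epsilon}$ |

All rates lie in $[\phi,3\phi]$. In World II, $|\log(\phi^+/\phi^-)|\le3\epsilon/a_0\le b$. A model with satisfaction probability $s$ has the same rating distribution in both worlds.

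In both constructions below, model $0$ has satisfaction $s$, some policy has satisfaction at least $s+G$, and no model exceeds $s+2G$ on any request. The instances are therefore feasible, with spread at least $\Delta$.

Let $E=\{\sum_tC(p_t)\le\epsilon T/2\}$. In World I we have $C^*=0$, so $\mathrm{Gap}_T>\epsilon/2$ outside $E$. In World II, on $E$, we have $\mathrm{Vio}_T\ge\epsilon-G\epsilon\ge\epsilon/2$.

Truncate the router by making it use model $0$ forever as soon as its next rule would push $\sum_tC(p_t)$ above $\epsilon T/2$. In any instance, the probability that truncation never occurs equals the original probability of $E$.

It now suffices to show that the truncated router's histories in the two worlds are within total variation $1/2$. This gives $\Pr_{\mathrm I}(E^c)+\Pr_{\mathrm{II}}(E)\ge1/2$, so one of the two probabilities is at least $1/4$.

**The Term $r_3$.** Give every model $m\ge1$ the constant satisfaction probability $s+G$. Its positive and negative rating probabilities are
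$$2\phi\alpha+G\phi^+\qquad\text{and}\qquad2\phi(1-\alpha)-G\phi^-.$$

Both are $\Theta(\phi)$, and they differ between the worlds by $O(\phi G\epsilon)$. Silence has probability at least $5/8$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that each use of such a model contributes $O(\phi G^2\epsilon^2)$. Model $0$ contributes nothing.

The truncated router uses these models at most $\epsilon T/2$ times in expectation. By (3), $n\,r_3^3\max\{\Delta,r_3\}^2\le1$. The chain rule therefore bounds the total divergence by
$$O(n\epsilon^3G^2)=O(c_1^3).$$
For small $c_1$, Pinsker's inequality gives the required bound on total variation.

**The Term $r_2$.** Put $y=\min\{1,r_2\}$. If $y\le r_3$, the previous case suffices. Otherwise $r_3<y\le b$, and (3) gives

$$
n\,y^3\max\{\Delta,y\}^2>1,\qquad n\,y\max\{\Delta,y\}^2\le d.
$$

Hence $y>d^{-1/2}$ and $nG^2\le d/y\le d^{3/2}$.

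In each world, use the hidden-policy family with $i$ drawn uniformly. Then $S(\pi_i)=s+2G(1-1/K)\ge s+G$, as required. The two worlds have the same reference law $\mathbb P_0$.

The truncated router satisfies the first hypothesis of Lemma A.1 with $\theta=\epsilon/2$. In both worlds,
$$\chi\theta T=O(nG^2\epsilon)=O(c_1d),\qquad\chi T=O(d^{3/2}).$$
The first quantity is at most $\frac1{16}K\log J$ for small $c_1$. The second is at most $J^{1/4}$ for large $K_0$, because $d\le N^{1/K_0}\log(2N)$ and $N\ge3^{K_0}$.

By Lemma A.1, each world is within total variation $1/16$ of $\mathbb P_0$, so the worlds are within $1/8$ of each other. In one of them, the error is at least $\epsilon/2$ with probability at least $1/4$, averaged over $i$. The same therefore holds for some fixed $i$. ∎
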